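# The Advantage of Noise over Quantization in Database Obfuscation Under Column Repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under noisy column repetitions, every replica of a column gives an attacker a fresh look at the same entries. This paper asks which obfuscation a publisher should then choose. The database has i.i.d. entries from a finite alphabet, the obfuscation is memoryless and follows the repetition, and the publisher minimizes the seeded matching capacity plus an expected distortion. It is shown that if every retained column appears at least twice, some deterministic quantizer is within 3 bits of optimal, for every source and distortion measure. If every column appears $s$ times, the worst-case advantage of noise over quantization is $(\pi^2/12+o(1))/s$ nats as $s\to\infty$. For a general repetition distribution $p_S$, the worst-case advantage over sources of entropy at most $H$ grows as $p_S(1)\ln H+O(1)$. The upper bounds rest on a strong functional representation lemma with no logarithmic term: any channel on finite alphabets can be simulated with entropy at most $I(X;Y_1,Y_2)+3$ bits, where $Y_1,Y_2$ are conditionally independent outputs.

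## I. Introduction

An anonymized database can be de-anonymized by matching its rows with those of a correlated public one, so publishers often obfuscate the entries as well. One way is to add noise. Another is to quantize, that is, to merge or suppress values by a fixed rule. When each entry is published once, minimizing the leaked information at a given distortion is a rate-distortion problem, and its solution is generally noisy.

The limits of database matching have been studied for a *given* obfuscation. Cullina *et al.* [2] treated exact recovery, and Shirani *et al.* [3] identified the largest database growth rate that permits matching. In [1], Bakirtas and Erkip let the columns be deleted or replicated before the noise is applied. They proved that, with seeds, the matching capacity is $I(X;Y^S,S)$, where $Y^S$ consists of $S$ noisy replicas of $X$. They later reduced the seed size, allowed Markov rows [4], and removed the need to know the distributions [5].

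This formula changes the publisher's problem, because the attacker benefits from all replicas while the distortion is measured on each one separately. Take a uniform source on $k\to\infty$ symbols with Hamming distortion $D\in(0,1)$. Randomized response, which is optimal for one look, leaks $(1-D^s+o(1))\ln k$ through $s$ replicas. Merging a fraction $D$ of the symbols leaks only $(1-D+o(1))\ln k$, for every $s$. Utility-privacy tradeoffs for a single release appear in [6], and repeated independent responses under a guessing criterion appear in [7]. To our knowledge, the obfuscation in the capacity formula of [1] has not been optimized.

The best available tool for comparing noise with quantization is the strong functional representation lemma [9]–[11]. It writes a channel of mutual information $I$ as a mixture of quantizers with average entropy at most $I+\ln(1+I)+O(1)$. The logarithm is necessary [10], [11], and Li [12] recently found the optimal constant term for large $I$. In another line of work, the least average entropy was shown to lie within one nat of the *functional information* [13]–[15]. These results concern a single look. The resulting bound on the advantage of noise grows logarithmically in $I$, however many replicas there are.

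In this paper we show that a second look pays for the logarithm. The least average entropy is at most $I(X;Y_1,Y_2)+3$ bits, and with $s$ looks the worst-case excess is asymptotic to $\pi^2/(12s)$ nats. Consequently, noise can beat quantization by an unbounded amount if and only if columns appear exactly once with positive probability.

Section II formulates the problem. Section III states and proves the results, and Section IV lists what remains open.

*Notation:* We write $[k]=\{1,\dots,k\}$ and $Y^s=(Y_1,\dots,Y_s)$. Information is measured in nats unless stated otherwise, so $\ln 8$ is 3 bits. $H_b$ is the binary entropy function, $\gamma$ is Euler's constant, and $\zeta$ is the Riemann zeta function.

## II. Problem Formulation

The first definition follows [1].

**Definition 1. (Noisy Repeated Database)** The original database has $n$ columns and i.i.d. entries with distribution $p_X$ on a finite set $\mathfrak X$. Its $j$th column is repeated $S_j$ times, where the $S_j$ are i.i.d. with distribution $p_S$ on $\{0,\dots,s_{\max}\}$. Every resulting entry passes independently through a channel $W=p_{Y|X}$ with finite output alphabet $\mathfrak Y$, called the *obfuscation*. The rows are then shuffled uniformly. We put $\delta=p_S(0)$.

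Let $Y_1,Y_2,\dots$ be conditionally i.i.d. outputs of $W$ given $X$, and let
$$I_s=I(X;Y^s),\qquad j_t=I_{t+1}-I_t=I(X;Y_{t+1}|Y^t).$$
Since $j_t=H(Y_{t+1}|Y^t)-H(Y_1|X)$, the sequence $j_t$ is nonincreasing.

The *matching capacity* is the supremum of the rates $R$ at which an attacker can match all but a vanishing fraction of $e^{nR}$ rows. By [1, Theorem 1], with a number of correctly matched seed rows at least linear in $n$, it equals
$$C(W)=I(X;Y^S,S)=\sum_{s\ge1}p_S(s)I_s. \tag{1}$$
The two alphabets coincide in [1], which can be arranged here by adding symbols that never occur. We use [1] only through (1).

**Definition 2. (Obfuscation Cost)** For a distortion measure $d:\mathfrak X\times\mathfrak Y\to\mathbb R$, the *cost* of $W$ is
$$\mathcal L(W)=C(W)+\mathbb E\,d(X,Y).$$
Any Lagrange multiplier is absorbed into $d$.

A *quantizer* is a deterministic obfuscation $f:\mathfrak X\to\mathfrak Y$. Its replicas are identical, so $C(f)=(1-\delta)H(f(X))$. Minimizing $\mathcal L(f)$ is the problem of entropy-constrained quantization [8].

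**Definition 3. (Noise Advantage)** The *noise advantage* is
$$\mathcal A(p_X,d,p_S)=\min_f\mathcal L(f)-\min_W\mathcal L(W)\ \ge 0.$$
When $p_S(s)=1$, its supremum over all finite alphabets, $p_X$ and $d$ is denoted by $\mathcal A_s$.

**Definition 4. (Representation Entropy)** A *functional representation* of $W$ is a random quantizer $F$, independent of $X$, with $\Pr(F(x)=y)=W(y|x)$ for all $x,y$. The *representation entropy* is
$$\Psi=\min_F H(F(X)\,|\,F).$$

There are finitely many quantizers, so this minimum is attained. The quantity $\Psi$ is the entropy cost of simulating $W$ once with common randomness [11].

## III. Main Result

For $\rho>1$, define
$$g(\rho)=\rho\ln\Gamma(1-1/\rho)-\gamma=\sum_{k\ge2}\frac{\zeta(k)}{k}\rho^{1-k}.$$
Because $\zeta(k)/k\le\min\{\pi^2/12,\,1/(k-1)\}$, we have
$$\frac{\pi^2}{12\rho}\le g(\rho)\le\min\Big\{\frac{\pi^2}{12(\rho-1)},\ \ln\frac{\rho}{\rho-1}\Big\}. \tag{2}$$

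**Theorem 1. (Noise Advantage Under Column Repetitions)**

(a) For all $p_X$ and $d$ on finite alphabets and all $p_S$,
$$\mathcal A\le p_S(1)\big[\ln(1+H(X))+1\big]+\sum_{s\ge2}p_S(s)\min\{\ln8,\ 5/s\}.$$
In particular, $\mathcal A$ is at most 3 bits when $p_S(1)=0$.

(b) For every $p_S$ and every integer $L\ge1$, there are $p_X$ and $d$ with $H(X)\le L$ and
$$\mathcal A\ge p_S(1)\ln L-\ln4.$$

(c) For $s\ge2$,
$$\frac{\pi^2}{12s}\le g(s)\le\mathcal A_s\le\frac{\pi^2}{12s}+O(s^{-5/4}\ln s).$$

The upper bounds come from the following theorem.

**Theorem 2. (Functional Representation with Replicas)** For all $p_X$ and $W$ on finite alphabets and all $s\ge2$,
$$\Psi\le I(X;Y^s)+\min\{\ln8,\ 5/s\}, \tag{3}$$
$$\Psi\le I(X;Y^s)+\frac{\pi^2}{12s}+O(s^{-5/4}\ln s). \tag{4}$$
The implied constant is absolute, and $\pi^2/12$ cannot be replaced by a smaller number.

**Remark 1. (The Second Look)** Let $\Phi_s$ be the optimal cost when every column appears $s$ times. Theorem 1 gives $\Phi_2\le\Phi_s\le\Phi_2+\ln8$ for all $s\ge2$, whereas $\Phi_2-\Phi_1$ can be as large as $\ln H(X)-\ln32$. Thus the second look can cost the publisher arbitrarily much, and all further looks together cost at most 3 bits.

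**Remark 2. (Channel Simulation)** For $s=2$, inequality (3) reads
$$\Psi-I(X;Y)\le I(X;Y_2|Y_1)+\ln 8.$$
The redundancy of channel simulation is therefore bounded on every family of channels for which the second look carries bounded information. The first example in Section III-D shows that the coefficient of $I(X;Y_2|Y_1)$ cannot be reduced.

**Remark 3. (Memoryless Obfuscation)** As in [1], the replicas receive independent noise. A publisher who recognizes replicas and reuses one noisy value, as in the memoization of [16], is outside this model and obtains capacity $(1-\delta)I_1$. Also, privacy here means a small matching capacity. No claim is made about differential privacy.

Section III-A proves (3) for two replicas. Section III-B analyzes a representation that does not depend on $p_X$. Section III-C applies it to the successive posteriors of $X$ and completes the upper bounds. Section III-D gives the matching examples.

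### A. Two Replicas

We first rank the inputs by likelihood, breaking ties at random. Let $\tilde X=(X,\xi)$, where $\xi$ is uniform on $(0,1)$ and independent of everything else, and let $\mu$ be the law of $\tilde X$. For $\tilde x=(x,\xi)$, put
$$r(\tilde x,y)=\Pr\big(W(y|X)>W(y|x)\big)+\xi\,\Pr\big(W(y|X)=W(y|x)\big).$$
For each fixed $y$, the rank $r(\cdot,y)$ is uniform on $(0,1)$ under $\mu$. Moreover, $W(y|x)=w_y(r(\tilde x,y))$ holds $\mu$-almost everywhere for a nonincreasing step function $w_y$, and $\int_0^1w_y=p_Y(y)$. Define
$$\Lambda=\mathbb E\big[-\ln r(\tilde X,Y)\big]=\sum_y\int_0^1w_y(u)\ln\frac1u\,du<\infty.$$

The next lemma is the ring toss bound of Hill *et al.* [14], whose functional information equals $\Lambda-1$. We include their short argument in our notation.

**Lemma 1. (Ring Toss Bound [14])** $\Psi\le\Lambda$.

*Proof.* Draw i.i.d. pairs $(Z_i,V_i)$ uniformly from $\mathfrak Y\times(0,1)$, independently of $X$. Say that $x$ accepts pair $i$ if $V_i\le W(Z_i|x)$, and let $N(x)$ be the first accepted index. Every $x$ accepts each pair with probability $1/|\mathfrak Y|$, and $F(x)=Z_{N(x)}$ is a functional representation of $W$.

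Let $a(y,v)=\Pr(W(y|X)\ge v)$ and $a_i=a(Z_i,V_i)$. Given the pairs, the weights $a_k\prod_{i<k}(1-a_i)$ sum to at most one. Coding $N(X)$ with these weights gives
$$\Psi\le\mathbb E\sum_{i\le N(X)}\ell_i,$$
where $\ell_i=-\ln a_i$ if $X$ accepts pair $i$, and $\ell_i=-\ln(1-a_i)$ otherwise.

Given $X$, the variable $\ell_i$ is independent of the event $\{N(X)\ge i\}$. This event has probability $(1-1/|\mathfrak Y|)^{i-1}$ for every value of $X$. Hence
$$\Psi\le|\mathfrak Y|\,\mathbb E H_b(a_1)=\sum_y\int_0^1H_b(a(y,v))\,dv=\sum_y\int_0^1w_y(u)\ln\frac{1-u}{u}\,du\le\Lambda.$$
The last equality holds because $H_b'(u)=\ln\frac{1-u}u$ and $\{u:w_y(u)\ge v\}$ is an interval of length $a(y,v)$ starting at $0$. ∎

The main new step is to bound $\Lambda$ by the information in two replicas. We apply Jensen's inequality to a random four-cycle with two inputs and two outputs. Similar devices are used for Sidorenko-type inequalities [17].

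**Lemma 2. (Two-Replica Rank Inequality)** $\Lambda\le I(X;Y_1,Y_2)+\ln8$.

*Proof.* Given $(\tilde X,Y_1,Y_2)$, draw $\tilde X'=(X',\xi')$ from the conditional law of $\tilde X$ given $(Y_1,Y_2)$. With respect to $\mu\otimes\mu$ and counting measure on $\mathfrak Y^2$, the quadruple $(\tilde X,\tilde X',Y_1,Y_2)$ has density
$$\theta=\frac{W(y_1|x)\,W(y_2|x)\,W(y_1|x')\,W(y_2|x')}{p_{Y_1,Y_2}(y_1,y_2)}.$$
This law is invariant under exchanging the two inputs, and also under exchanging the two outputs. Each of the four input-output pairs is distributed as $(\tilde X,Y)$. Therefore
$$\mathbb E\ln\theta=-4H(Y|X)+H(Y_1,Y_2). \tag{5}$$

We compare $\theta$ with the function
$$\phi=\frac{\min\{W(y_1|x),W(y_1|x')\}\;\max\{W(y_2|x),W(y_2|x')\}}{\sqrt{r(\tilde x,y_1)\,r(\tilde x',y_1)}}.$$
Exchanging the outputs shows that the expected logarithm of the maximum is unchanged when $Y_2$ is replaced by $Y_1$. After this replacement, the minimum and the maximum multiply to $W(Y_1|X)W(Y_1|X')$. Thus
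$$\mathbb E\ln\phi=-2H(Y|X)+\Lambda. \tag{6}$$
All these expectations are finite, since the four transition probabilities are positive wherever $\theta>0$.

Next we bound the total mass of $\phi$. For fixed $x,x'$, the maximum sums to at most $2$ over $y_2$. For fixed $y_1$, the two ranks are independent and uniform under $\mu\otimes\mu$. Since $w_{y_1}$ is nonincreasing, the remaining factor integrates to
$$\int_0^1\!\!\int_0^1\frac{w_{y_1}(\max\{u,u'\})}{\sqrt{uu'}}\,du'\,du=2\int_0^1\frac{w_{y_1}(u)}{\sqrt u}\cdot2\sqrt u\,du=4p_Y(y_1).$$
So the total mass of $\phi$ is at most $8$, and Jensen's inequality gives $\mathbb E\ln(\phi/\theta)\le\ln8$. By (5) and (6),
$$\mathbb E\ln(\phi/\theta)=\Lambda-\big[H(Y_1,Y_2)-2H(Y|X)\big]=\Lambda-I_2.\qquad∎$$

### B. A Representation That Does Not Depend on the Source

We use the Poisson functional representation of Li and El Gamal [11]. Let $U$ be a family of independent unit-rate Poisson processes on $(0,\infty)$, one for each $y\in\mathfrak Y$, independent of $(X,Y_1,Y_2,\dots)$. Let $E_y$ be the first point of process $y$, and set
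$$F(x)=\arg\min_{y:\,W(y|x)>0}\frac{E_y}{W(y|x)},\qquad \hat Y=F(X).$$
For each $x$, the minimizer has law $W(\cdot|x)$ and the minimum is a standard exponential variable. Hence $\Psi\le H(\hat Y|U)$.

The map $F$ does not depend on $p_X$. The two lemmas below hold for every $p_X$, so they also hold for this same $F$ under any posterior of $X$.

We claim no novelty for the first of them, which concerns a single look. Optimizing it over $\rho$ recovers the optimal expansion $I_1+\ln I_1+1-\gamma+o(1)$ of [12].

**Lemma 3. (One-Look Bound)** For every $\rho>1$,
$$H(\hat Y|U)\le\rho I_1+g(\rho).$$

*Proof.* For each $y$ with $p_Y(y)>0$, divide the points of process $y$ by $p_Y(y)$. Together the rescaled points form a unit-rate Poisson process $T_1<T_2<\cdots$. Put
$$\Sigma=\sum_kT_k^{-\rho},\qquad q_\rho(y)=\frac{(E_y/p_Y(y))^{-\rho}}{\Sigma}.$$
The weights $q_\rho$ depend only on $U$ and sum to at most one. Thus, for almost every $u$,
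$$H(\hat Y|U=u)\le\mathbb E\big[-\ln q_\rho(\hat Y)\,\big|\,U=u\big]=\mathbb E[\rho A+B_\rho\,|\,U=u], \tag{7}$$
where
$$A=\ln\frac{E_{\hat Y}}{p_Y(\hat Y)\,T_1}\ge0,\qquad B_\rho=\ln\sum_k(T_1/T_k)^\rho\ge0.$$
Both $E_{\hat Y}/W(\hat Y|X)$ and $T_1$ are standard exponential, so their logarithms have mean $-\gamma$. It follows that
$$\mathbb EA=\mathbb E\ln\frac{W(\hat Y|X)}{p_Y(\hat Y)}=I_1.$$

By the Laplace functional of a Poisson process,
$$\mathbb Ee^{-z\Sigma}=\exp\Big(-\int_0^\infty(1-e^{-zt^{-\rho}})\,dt\Big)=\exp\big(-\Gamma(1-1/\rho)\,z^{1/\rho}\big).$$
If $E'$ is an independent standard exponential, the left side equals $\Pr(E'/\Sigma>z)$. Hence $\Gamma(1-1/\rho)(E'/\Sigma)^{1/\rho}$ is standard exponential. Taking its expected logarithm gives $\mathbb E\ln\Sigma=g(\rho)+\rho\gamma$. Therefore $\mathbb EB_\rho=\mathbb E\ln\Sigma+\rho\,\mathbb E\ln T_1=g(\rho)$, and averaging (7) proves the lemma. ∎

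Take $\rho=1+1/I_1$, or let $\rho\to\infty$ if $I_1=0$. By (2), this gives
$$\Psi\le I_1+\ln(1+I_1)+1. \tag{8}$$

The next lemma is responsible for the sharp constant in (4). When $I_1$ is small, most realizations of $F$ are nearly constant. Side information about $X$ therefore says much less about $\hat Y$ than data processing alone would allow.

**Lemma 4. (Information About the Quantized Value)** Let $Z$ take finitely many values, with $(X,Z)$ independent of $U$. For $0<\eta<1$ and $\kappa\ge2$,
$$I(\hat Y;Z|U)\le\eta I(X;Z)+\kappa I_1+3e^{-\eta\kappa}.$$

*Proof.* The event $\mathcal T=\{T_1>(1-\eta)T_2\}$ depends only on $U$. It has probability $\eta$, because $T_1/T_2$ is uniform on $(0,1)$. For $u\in\mathcal T$, data processing gives $I(\hat Y;Z|U=u)\le I(X;Z)$.

For $u\notin\mathcal T$, bound $I(\hat Y;Z|U=u)$ by $H(\hat Y|U=u)$ and apply (7) with $\rho=\kappa$. Since $A\ge0$, the term $\kappa A$ contributes at most $\kappa I_1$ in total. Outside $\mathcal T$,
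$$B_\kappa\le\sum_{k\ge2}(T_1/T_k)^\kappa\le e^{-\eta\kappa}\sum_{k\ge2}(T_2/T_k)^\kappa.$$
The last sum has expectation
$$1+\mathbb E\int_{T_2}^\infty(T_2/t)^\kappa\,dt=1+\frac2{\kappa-1}\le3.$$
Adding the three contributions proves the lemma. ∎

### C. Many Replicas and Achievability

We now condition on the first few replicas and telescope the information increments, an idea familiar from correlation rounding [18].

*Proof of (3) and (4).* Let $h_t=H(\hat Y|U,Y^t)$. Data processing gives $h_0-h_t=I(\hat Y;Y^t|U)\le I_t$. Applying Lemma 3 under the posterior of $X$ given $Y^t$ and averaging, we obtain
$$\Psi\le h_0\le I_t+h_t,\qquad h_t\le\rho j_t+g(\rho)\quad(\rho>1). \tag{9}$$

**1) A recursion.** Put $\Delta_t=\Psi-I_t$. By Lemmas 1 and 2, $\Delta_t\le\Delta_2\le\ln8$ for all $t\ge2$. Since $j_t=\Delta_t-\Delta_{t+1}$, (9) yields
$$\rho\Delta_{t+1}\le(\rho-1)\Delta_t+g(\rho).$$
With $\rho=1+t/2$ and (2), this becomes
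$$(t+2)\Delta_{t+1}\le t\Delta_t+\frac{\pi^2}{3t}.$$
For $t\ge2$ we have $\pi^2/(3t)\le5/(t+1)$. Hence $\Delta_t\le5/t$ implies $\Delta_{t+1}\le5/(t+1)$. The induction starts from $\Delta_2\le\ln8<5/2$, which proves (3).

**2) The sharp constant.** By (3), it suffices to prove (4) for large $s$. We may also assume that $\Psi>I_s$. Choose
$$t=2\lceil s^{3/4}\rceil,\qquad\eta=s^{-1/4},\qquad\kappa=2s^{1/4}\ln s,\qquad\rho=(1-\eta)(s-t).$$
For large $s$ we have $4\le t<s$, $\kappa\ge2$ and $\rho>1$. The increments $j_t$ are nonincreasing and $I_t\le I_s<\Psi$, so (3) gives
$$j_t\le\frac{I_t-I_{t/2}}{t/2}\le\frac{\Delta_{t/2}}{t/2}\le\frac{20}{t^2}. \tag{10}$$

Apply Lemma 4 under the posterior given $Y^t$, with $Z=(Y_{t+1},\dots,Y_s)$. After averaging,
$$h_t-h_s\le\eta(I_s-I_t)+\kappa j_t+3e^{-\eta\kappa}. \tag{11}$$
Monotonicity also gives $(s-t)j_s\le I_s-I_t$. The second part of (9), used at index $s$, then yields
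$$h_s\le(1-\eta)(I_s-I_t)+g(\rho). \tag{12}$$
Substituting (10)–(12) into $\Psi\le I_t+h_t$, we get
$$\Psi\le I_s+g(\rho)+\frac{20\kappa}{t^2}+3e^{-\eta\kappa}\le I_s+\frac{\pi^2}{12(\rho-1)}+10s^{-5/4}\ln s+3s^{-2}.$$
Since $\rho=s\,(1-O(s^{-1/4}))$, this proves (4). ∎

*Proof of the upper bounds in Theorem 1.* Let $W$ minimize $\mathcal L$, and let $F$ attain its representation entropy $\Psi$. The pair $(X,F(X))$ has the same law as $(X,Y)$. Averaging over the realizations of $F$,
$$\min_f\mathcal L(f)\le\mathbb E\,\mathcal L(F)=(1-\delta)\Psi+\mathbb E\,d(X,Y).$$
Subtracting $\mathcal L(W)$ and using (1) gives
$$\mathcal A\le\sum_{s\ge1}p_S(s)\,(\Psi-I_s). \tag{13}$$
Part (a) follows by using (8) and $I_1\le H(X)$ for $s=1$, and (3) for $s\ge2$. The upper bound in part (c) follows from (4). ∎

### D. Converse

The first example adapts to replicas the idea behind the logarithmic separations in [10], [11]. Noise hides the scale at which an output describes the input, and a quantizer cannot hide it.

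*Proof of Theorem 1(b).* Let $X=(M,V)$, where the class $M$ is uniform on $[L]$ and, given $M$, the value $V$ is uniform on $[2^M]$. Then
$$H(X)=\tfrac{L+1}2\ln2+\ln L\le L.$$
Let $\mathfrak Y=\prod_{m=1}^L[2^m]$. Put $d((m,v),y)=0$ if the $m$th coordinate of $y$ equals $v$, and $d=b$ otherwise, where $b\min_xp_X(x)\ge H(X)$.

Let $W$ write $V$ in coordinate $M$ and fill the other coordinates independently and uniformly. It has zero distortion. Its output is uniform on $\mathfrak Y$, so $I_1=\mathbb E[M]\ln2=H(X)-\ln L$. Using $I_s\le H(X)$ for $s\ge2$,
$$\mathcal L(W)\le(1-\delta)H(X)-p_S(1)\ln L. \tag{14}$$

A quantizer with nonzero distortion costs at least $H(X)$. For a quantizer $f$ with zero distortion, each cell contains at most one point of each class. List the points of a cell by increasing class. Each has at most half the probability of its predecessor.

Conditionally on the cell, the position $N$ of $X$ in this list therefore satisfies $\Pr(N>i)\le\frac12\Pr(N\ge i)$. Thus $\mathbb EN\le2$ and $H(N)\le\mathbb E[N]\ln2\le\ln4$. It follows that $H(f(X))\ge H(X)-\ln4$.

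In both cases $\mathcal L(f)\ge(1-\delta)H(X)-\ln4$. Comparing with (14) proves part (b). ∎

Every functional representation of this $W$ has zero distortion almost surely, so $\Psi\ge H(X)-\ln4$. Hence $\Psi-I_1\ge\ln L-\ln4$, while $I_2-I_1\le\ln L$. This justifies the last claim in Remark 2.

The second example is designed so that no quantizer does better than a constant output, while weak noise still lowers the cost.

*Proof of the lower bound in Theorem 1(c).* Let $G_1,\dots,G_k$ be independent standard Gumbel variables, that is, negative logarithms of standard exponentials. Then $\mathbb EG_y=\gamma$ and $\mathbb Ee^{G_y/s}=\Gamma(1-1/s)$.

Fix a partition of $\mathbb R$ into finitely many intervals. Let $V_y$ be the conditional mean of $G_y$ given the interval containing it. Take
$$X=(V_1,\dots,V_k),\qquad\mathfrak Y=[k],\qquad d(x,y)=\gamma-x_y.$$

Let $f$ be any quantizer, and let $q$ be the law of $f(X)$. Since $\mathbb E[G_y|X]=V_y$,
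$$\mathcal L(f)=\gamma-\mathbb E\big[G_{f(X)}+\ln q(f(X))\big]\ge\gamma-\mathbb E\max_{y:\,q(y)>0}\big[G_y+\ln q(y)\big]=0,$$
because the maximum is again a standard Gumbel variable.

Now let $W(y|x)$ be proportional to $e^{x_y/s}$. We have $I_s\le sI_1\le s\,\mathbb E\ln(kW(Y|X))$, and so
$$\mathcal L(W)\le\gamma-s\,\mathbb E\ln\Big(\frac1k\sum_{y=1}^ke^{V_y/s}\Big).$$
The $V_y$ are bounded and i.i.d. Letting $k\to\infty$ gives $\mathcal A_s\ge s\ln\mathbb Ee^{V_1/s}-\gamma$.

Finally, refine the partition so that $V_1\to G_1$ almost surely. Fatou's lemma gives $\mathcal A_s\ge g(s)$, and $g(s)\ge\pi^2/(12s)$ by (2). ∎

By (13), the supremum of $\Psi-I_s$ over all sources and channels is at least $\mathcal A_s$. The constant $\pi^2/12$ in (4) is therefore optimal, which completes the proof of Theorem 2.

## IV. Conclusion

We have compared noise with quantization as memoryless defenses against seeded matching of i.i.d. finite-alphabet databases under column repetitions. In the worst case, the advantage of noise is logarithmic in the source entropy, with coefficient equal to the probability that a column appears exactly once. When that probability is zero, entropy-constrained quantization is optimal to within 3 bits. With $s$ copies of each column, the worst-case advantage is asymptotic to $\pi^2/(12s)$ nats.

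The exact value of $\mathcal A_s$ at a fixed $s\ge2$ remains open. For two replicas, our bounds give $\ln\pi-\gamma\le\mathcal A_2\le\ln8$, that is, between 0.81 and 3 bits. We do not know whether $\mathcal A_s=g(s)$ for every $s\ge2$.
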